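# Recursively Feasible Motion Planning in Planar Gaussian Crowds: Critical Density and Optimal Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees of recursive feasibility among uncertain obstacles rest on sufficient conditions, which do not show how long any planner could stay safe. We answer this question for a planar Poisson crowd of independent, non-reactive obstacles with Gaussian motion. The planner observes all past motion and has an ideal predictor whose error at short lookahead $t$ has order $t^H$. We prove that the critical crowd density is exactly the continuum percolation threshold. Above it, the achievable horizon is bounded, however fast the vehicle is. Below it, the optimal horizon at large speed $v$ is $\exp(\Theta(v^{\min\{2H,1\}}))$, provided the required success probability is less than the probability that the vehicle starts unenclosed. A model predictive controller built from linear programs and minimum cuts attains this order while following a reference line at a speed proportional to $v$. Under the same assumptions, planners that impose a chance constraint on a single trajectory become infeasible at a horizon of $O(\log v)$.

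## 1. Introduction

A vehicle moving among other agents must replan as their predicted trajectories change. Model Predictive Control (MPC) can enforce a chance constraint at each planning step, but its guarantee lasts only while the planning problem remains solvable.

Several methods secure this property, called recursive feasibility. Ren et al. (2024) restrict how predictions may shift, and Stamouli et al. (2024) reuse earlier prediction regions. Wang and Gros (2021) adapt the risk bound to the previous policy. Sung et al. (2026) introduce an ideal Gaussian predictor and choose margins that make successive safe sets nested with high probability. All of these results start from a feasible initial problem. In a crowd that problem may have no solution, which is the freezing robot problem of Trautman and Krause (2010). A sufficient condition cannot tell whether the planner or the environment is responsible.

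Percolation theory gives planner-independent limits in other settings. Karaman and Frazzoli (2012) find a critical speed among static obstacles. Stauffer (2015) studies a target that knows the *future* of a Brownian crowd and has unlimited speed. He proves that it is caught at high density, and conjectures that it can survive forever slightly above the percolation threshold. Sidoravicius and Stauffer (2015) show that such a clairvoyant target can survive forever at bounded speed among sparse random walks. A planner has only predictions, so these survival results do not apply to it.

We determine the optimal horizon of causal planners, up to constants in the exponent. Our model extends the double-integrator vehicle and circular Gaussian obstacle of Sung et al. to a planar Poisson crowd. We keep the nonconvex collision constraint.

Under Assumptions 1 and 2 below, our contributions are the following.

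- We show that the critical density is the percolation threshold for every prediction exponent $H>0$. Above it, no speed gives an unbounded horizon.
- At every subcritical density, we design an MPC that stays feasible for time $\exp(cv^{\min\{2H,1\}})$ from a suitable initial configuration, for large $v$. Its core adapts Kloster's (2007) solution of the angel problem of Conway (1996).
- We prove a matching upper bound for all causal planners. In particular, prediction errors smaller than $\sqrt t$ do not improve the order of the exponent.

*Notation:* $B(x,R)$ is a closed disc. Positive constants $c,C$ may change between occurrences and never depend on the speed $v$ or the horizon $T$. For a function $w$ on a discrete set, $w(A)=\sum_{x\in A}w(x)$. Throughout, $\kappa:=\min\{2H,1\}$.

## 2. Problem Statement

### 2.1 Recursively Feasible Planning in a Crowd

The ego vehicle (EV) is a double integrator with position $p(t)\in\mathbb R^2$ and

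$$p(0)=\dot p(0)=0,\qquad |\dot p|\le v,\qquad |\ddot p|\le v^2 .\tag{1}$$

Increasing $v$ thus runs the same vehicle faster. Our upper bounds do not use the acceleration limit.

The other vehicles (OVs) have positions $O_j(t)=O_j(0)+\xi_j(t)$ for $t\in\mathbb R$. Let $\mathcal F_t$ be generated by all OV paths up to time $t$ and an independent random seed. A *planner* is an adapted trajectory satisfying (1). For a safety distance $r>0$, let $T_{\rm col}$ be the first time $t\ge0$ at which $|p(t)-O_j(t)|\le r$ for some $j$. The optimal horizon at tolerance $\gamma\in(0,1)$ is

$$T^*_\gamma(v):=\sup\{T\ge 0:\ \text{some planner has }\mathbb P(T_{\rm col}>T)\ge1-\gamma\},$$

with $\sup\emptyset=0$.

This horizon governs recursive feasibility when plans are feedback policies subject to

$$\mathbb P(T_{\rm col}>T\mid\mathcal F_t)\ge1-\epsilon .\tag{2}$$

If (2) is feasible at $t=0$ with probability $q$, some planner survives with probability at least $q(1-\epsilon)$. Conversely, suppose that a planner collides with probability at most $\epsilon\gamma$ given an initial event $E_0\in\mathcal F_0$. By Doob's inequality, its continuation satisfies (2) at all planning steps with probability at least $1-\gamma$ given $E_0$.

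### 2.2 Assumptions on Trajectory Predictions

**Assumption 1.** The points $O_j(0)$ form a Poisson process of intensity one. The $\xi_j$ are independent of these points and are independent copies of a process $\xi$. This process is continuous, centered and Gaussian, with $\xi(0)=0$, stationary increments and i.i.d. coordinates.

Unit intensity only fixes the unit of length, so $r$ measures how dense the crowd is. The law of the crowd is invariant under shifts of space and time.

**Assumption 2.** For some $H>0$, each coordinate has a velocity spectrum $\mathcal S$ with

$$c(1+|\omega|)^{1-2H}\le\mathcal S(\omega)\le C(1+|\omega|)^{1-2H}.$$

Here $\mathcal S$ is defined by $\operatorname{Var}\int f\,d\xi^{(1)}=\frac1{2\pi}\int|\hat f|^2\mathcal S$ for compactly supported step functions $f$.

The predictor is *ideal*: it returns the conditional law of the future given $\mathcal F_t$. The future displacement of an OV is then $\mu+Z$, where the predicted mean $\mu$ is known and the Gaussian error $Z$ is independent of $\mathcal F_t$. Let $\sigma(u)^2$ be the variance of one coordinate of $Z$ at lookahead $u$.

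### 2.3 The Percolation Threshold

Let $U_s$ be the union of the discs of radius $s$ around the OVs at a fixed time. We use the following standard facts (Meester and Roy, 1996; Penrose, 2003, Ch. 10). There is a critical radius $r_c\in(0,\infty)$, numerically $\pi r_c^2\approx1.128$, with two properties.

- **(P1)** If $s<r_c$, then $U_s$ connects $B(0,1)$ to distance $R$ with probability at most $Ce^{-cR}$. Moreover, the probability $\theta(s)$ that the origin lies in an unbounded component of $\mathbb R^2\setminus U_s$ is positive.
- **(P2)** If $s>r_c$, then $U_s$ contains a circuit around the origin in $\{R\le|x|\le2R\}$ with probability at least $1-Ce^{-cR}$.

At intensity $\zeta$, the critical radius is $r_c/\sqrt\zeta$.

### 2.4 Set Inclusion and Its Limitation

Nominal chance-constrained MPC and its set-inclusion variants require, at the first step, a single trajectory that is safe with probability $1-\epsilon$. This requirement alone limits their horizon.

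**Proposition 1.** *Let $r>0$ and $v,T\ge2$. With probability at least $1-Cv^2T^2e^{-cT}$, every trajectory fixed at time zero and satisfying (1) has*

$$\mathbb P(T_{\rm col}>T\mid\mathcal F_0)\le\exp(-cT/\log T).$$

The proof is in Appendix A.2. For fixed $\epsilon$ and large $v$, these planners are therefore infeasible with high probability once $T\ge C\log v$, whatever margins they use.

## 3. Analysis of the Predicted Motion

Assumptions 1 and 2 are in force from now on. Lemmas 1 and 2 are proved in Appendix A.1.

**Lemma 1.**

*(a) For $h\le1$, any number of consecutive increments of one coordinate of $\xi$ over steps of length $h$ have covariance matrix $\preceq Ch^\kappa I$.*

*(b) $\mathbb P(\sup_{[0,t]}|\xi|>u)\le C\exp(-cu^2/\max\{t,t^\kappa\})$.*

*(c) $\sigma(t)^2\ge ct^{2H}$ for $t\le1$, and $ct\le\sigma(t)^2\le Ct$ for $t\ge1$.*

### 3.1 What the Predictor Cannot Exclude

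Fix a smooth function $\phi:[0,2]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,2]$.

**Lemma 2.** *Given $\varepsilon>0$ and $\zeta_0<1$, there is a condition on the past increments of an OV, called being* steerable *at time $t$, that holds with probability at least $\zeta_0$. A steerable OV satisfies, for all $y\in\mathbb R^2$,*

$$\mathbb P\Big(\sup_{u\le2}|O(t+u)-O(t)-\phi(u)y|\le\varepsilon\ \Big|\ \mathcal F_t\Big)\ge e^{-C(1+|y|^2)}.$$

Write $\mathbb P_\zeta$ for the law of a crowd of intensity $\zeta$, whose OVs may also carry i.i.d. labels. An event is *decreasing* if deleting OVs preserves it.

**Lemma 3.** *Let $E_1,\dots,E_n$ be decreasing events. Suppose $E_i$ depends only on the OVs that lie in a set $D_i$ of area at most $a$ at time $t_i$, through their labels and their paths up to a time $t_i'\ge t_i$. If $t_{i+1}-t_i'\ge G\ge1$ for all $i$, and $\varepsilon:=Cna/G<1$, then*

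$$\mathbb P_\zeta\Big(\bigcap_iE_i\Big)\le\prod_i\mathbb P_{(1-\varepsilon)\zeta}(E_i).$$

*Proof.* Let $\Pi_i$ consist of the OVs that are in $D_i$ at $t_i$ and are not in $D_l$ at $t_l$ for any $l>i$. These sets are disjoint, so they are independent Poisson processes. Since $E_i$ is decreasing, it holds for $\Pi_i$ whenever it holds for the crowd.

Given its path up to $t_i'$, an OV is in $D_l$ at $t_l$ with probability at most $Ca/G$, by Lemma 1(c). The paths in $\Pi_i$, truncated at $t_i'$, therefore retain at least a fraction $1-\varepsilon$ of their intensity measure. Monotonicity gives the claim. ∎

### 3.2 A Filter of Small Energy

The planner uses a smoothed copy of each OV. The next lemma is proved in Appendix A.3.

**Lemma 4.** *Given $m>0$ and $\beta_0\ge1$, there is $c_0>0$ with the following property. If $h\le1$ and $1\le M\le c_0h^{-\kappa}$, there is a randomized causal filter with outputs $\tilde O(0)=O(0),\tilde O(1),\dots,\tilde O(2M)$ such that*

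$$|\tilde O(n)-O(nh)|\le2m,\qquad |\Delta\tilde O(n)|^2\le\frac{m^2\beta}{M^2},\qquad\sum_n|\Delta\tilde O(n)|^2\le\frac{m^2Y}{M}.\tag{3}$$

*Here $\Delta\tilde O(n)=\tilde O(n)-\tilde O(n-1)$. The variables $\beta\ge1$ and $Y\ge0$ are independent of $O(0)$, and $\mathbb E[\beta^9e^{Y/8}]$ is bounded by an absolute constant. If $\beta\le\beta_0$, the output is constant.*

## 4. Recursively Feasible Planning

We first give an MPC that avoids slowly changing weights on a grid. We then convert the crowd into such weights.

Fix $r<r'<r_c$. Tile the plane by regular hexagonal *cells* in horizontal rows, with adjacent centers at a large constant distance $L$. Identify each cell with its center, and let the origin be a center in row $0$. In this section and in Appendices A.4–A.6, the unit of length is $L$. The intensity is then $L^2$. We keep the symbols $r,r'$ for the rescaled radii, which we may assume are below $1/100$.

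### 4.1 Interface MPC

Let $\mathbb H$ be the set of cells in rows $1,2,\dots$. A *plan* is a finite set $A$ of cells outside $\mathbb H$. Color $\mathbb H\cup A$ black and the other cells white. Orient every black–white edge so that black is on its left.

Each vertex of the tiling has degree three. These edges therefore form disjoint cycles and one simple path $\Gamma(A)$ running from far left to far right.

Let $a(A)$ count the edges between $A$ and white cells, and let $b(A)$ count those between $A$ and $\mathbb H$. Define

$$\operatorname{per}(A):=a(A)-\tfrac12b(A).$$

This is the change in total interface length when edges of $\partial\mathbb H$ count $\frac12$ and all other edges count $1$. It is additive over the components of $A$. Walking straight through $A$ from each edge shared with $\mathbb H$ leads to a distinct edge shared with a white cell. Hence $b\le a$ and $\operatorname{per}\ge a/2$.

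Let $\dots,e_{-1},e_0$ be the edges of $\partial\mathbb H$ up to an edge of the origin's cell. At step $n$, the edges $(e_i)_{i\le n}$ are fixed and the EV is in the cell $x_n$ to the right of $e_n$. Let $\mathcal A_i$ be the set of plans whose path begins with $(e_l)_{l\le i}$. Given finitely supported weights $w_n\ge0$, the *interface MPC* solves

$$A_n\in\arg\min_{A\in\mathcal A_n}J_n(A),\qquad J_n(A):=\operatorname{per}(A)-w_n(A),\tag{4}$$

and takes $e_{n+1}$ to be the next edge of $\Gamma(A_n)$.

The minimum exists because the values of $J_n$ form a discrete set that is bounded below. The constraint only fixes the colors on both sides of the past edges, so (4) is a minimum-cut problem.

**Lemma 5.** *Suppose that $w_0=0$, and that up to the current step*

$$\|w_n-w_{n-1}\|_1\le\tfrac1{100},\qquad\|w_n\|_1\le\tfrac M{100}.\tag{5}$$

*Then $w_n(x_{n+1})\le5$. Moreover, $x_n$ is within $M+2$ of the horizontal axis, and its first coordinate is at least $0.4n-M-2$.*

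The proof is in Appendix A.4. Rewarding a path for the obstacles on one fixed side, and comparing it with an earlier shortcut, is Kloster's (2007) idea. Fractional weights appear in Gács (2007). The angel problem was also solved by Bowditch (2007) and Máthé (2007).

### 4.2 From the Crowd to Weights

**Danger.** A cell $x$ is *$s$-clear* if $U_s\cap B(x,3)$ has no connected subset of diameter at least $1/10$. A point is *$s$-free* if a path outside $U_s$ joins it to a point at distance $1/5$.

**Lemma 6.** *If $x$ is $s$-clear, then $B(x,1/10)$ contains an $s$-free point. Any two $s$-free points of $B(x,2)$ are joined by a path in $B(x,3)\setminus U_s$.*

*Proof.* The components of $U_s$ that meet $B(x,2)$ have diameter below $1/10$. Fill their holes and keep the maximal filled sets. These are finitely many disjoint compact connected sets with connected complements, and they contain no free point.

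Each of these sets is surrounded by Jordan curves that avoid $U_s$ and lie arbitrarily close to it. Two points of $B(x,2)$ outside the sets can therefore be joined by following the straight segment with detours along such curves.

No segment of length $1/10$ is covered by the sets. So there is an uncovered point within $1/10$ of $x$, and another in $B(x,2)$ at distance at least $1$ from $x$. They are joined, so the first is free. ∎

Fix a margin $m>0$ with $r+14m\le r'$. The *danger* of a cell is

$$d(x):=\inf\{u\in[0,14]:x\text{ is }(r+(14-u)m)\text{-clear}\},$$

with value $14$ if the set is empty. If every OV within distance $4$ of $x$, before or after a move, is displaced by at most $\varepsilon$, then $d(x)$ changes by at most $\varepsilon/m$.

**Spreading.** The danger changes in too many cells at once to satisfy (5). We therefore reveal it to the MPC gradually as the EV approaches.

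Let $\mathcal B$ be the set of cells within graph distance $3M$ of a center cell $z$. A *spreading* of $g:\mathcal B\to\mathbb R$ is a family of vectors $F^x\in\mathbb R^{\mathcal B}$, for $x\in\mathcal B$, with $F^x(x)=g(x)$. We regard $F^x$ as the part of $g$ revealed when the EV is at $x$. Let $\|g\|_*$ be the least possible value of the *size*

$$\max\Big\{\max_x\|F^x\|_1,\ M\max_{x,y\text{ adjacent}}\|F^x-F^y\|_1\Big\}.$$

This is a norm, computed by a linear program. The constant spreading gives $\|g\|_*\le\|g\|_1$. Rescaling coordinates shows that $|g|\le|g'|$ implies $\|g\|_*\le\|g'\|_*$.

**Epochs.** Each planning step lasts a time $h$, to be chosen below. Let $M=\lfloor c_0h^{-\kappa}\rfloor$ and $\delta=10^{-3}$. Epoch $k\ge0$ consists of the steps $n\ge0$ with $|n-kM|\le M$. At its first step $n_0$, set $z=x_{n_0}$ and start a fresh filter from Lemma 4 for each OV.

Let $d_n$ be the danger on $\mathcal B$ computed from the filtered positions. Define

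$$g_n=d_n-d_{n-1},\qquad\lambda_n=\|g_n^2\|_*/\delta,\qquad g_n'=g_n\mathbf 1\{|g_n|>\lambda_n\}.$$

If $\lambda_n>0$, then $|g_n'|\le g_n^2/\lambda_n$. Hence $\|g_n'\|_*\le\delta$ in all cases. The discarded small changes will be absorbed by the margin.

Let $F_{k,n}$ be the sum of optimal spreadings of $d_{n_0},g'_{n_0+1},\dots,g'_n$. In epoch $0$, we require the first of these to satisfy $F^z=0$. The weights used in (4) are

$$w_n=\Big(\sum_k\chi_k(n)F_{k,n}^{x_n}\Big)_+,\qquad\chi_k(n)=\big(1-|n/M-k|\big)_+ .\tag{6}$$

Call an epoch *regular* if

$$\|d_{n_0}\|_*\le\delta M,\qquad\sum_n\lambda_n\le1,\tag{7}$$

and, in each step, every OV that visits $B(z,4M)$ stays within $m$ of its position at the start of that step.

**Lemma 7.** *Given $\alpha>0$, one can choose $L$, and then for each $m$ a constant $\beta_0$, such that the following holds for small $h$. An epoch with a fixed first step and center is regular with probability at least $1-Ce^{-cM}$. With probability at least $1-\alpha/2$, its initial danger has a spreading of size at most $\delta M$ with $F^z=0$.*

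The proof is in Appendices A.5 and A.6.

### 4.3 The Feasibility Guarantee

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $0<r<r_c$ and $\alpha>0$. For all large $v$, there are a planner and an event $E_0$, determined by the initial positions, with $\mathbb P(E_0)\ge\theta(r)-\alpha$ and the following property. On $E_0$, except on an event of probability at most $e^{-cv^\kappa}$, the planner is feasible and collision-free up to time $e^{cv^\kappa}$. During this time,*

$$p_1(t)\ge cvt-Cv^\kappa,\qquad|p_2(t)|\le Cv^\kappa .$$

*Proof.* Choose $L$ by Lemma 7. The origin is $r$-free with probability at least $\theta(r)$, and a compact path outside $U_r$ has positive clearance. Choose $m\le1/L$ so small that the origin is $(r+3m)$-free with probability at least $\theta(r)-\alpha/2$. Then choose $\beta_0$. Let $E_0$ be the intersection of this event with the second event of Lemma 7 for epoch $0$.

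Assume that $E_0$ holds and that all epochs are regular. Then $w_0=0$. Each $F_{k,n}$ has size at most $3\delta M$, and

$$\|F_{k,n}^{x_n}-F_{k,n-1}^{x_{n-1}}\|_1\le\delta+3\delta .$$

In one step, two of the coefficients $\chi_k$ change, each by $1/M$. Thus $\|w_n-w_{n-1}\|_1\le4\delta+6\delta$, and (5) holds.

Put $x=x_{n+1}$. The $\chi_k(n)$ sum to one, so Lemma 5 and (6) give a current epoch with $F_{k,n}^{x_n}(x)\le5$. In that epoch,

$$d_n(x)\le F_{k,n}^{x}(x)+\sum_i\lambda_i\le5+3\delta+1<7 .$$

By (3), $x$ is $(r+4m)$-clear for the true positions at step $n$.

Suppose inductively that the EV is at rest at an $(r+3m)$-free point within $1/10$ of $x_n$. Lemma 6 gives an $(r+4m)$-free point within $1/10$ of $x$. It also gives a path to that point in $B(x,3)\setminus U_{r+3m}$.

Approximate this path on a grid of mesh $m/2$ and erase loops. The result has clearance greater than $r+2m$ and at most $N_0=\lceil C/m^2\rceil$ segments, each of physical length at most one. Under (1), a segment can be driven from rest to rest in time $2/v$. We therefore set $h=2N_0/v$, which makes $M$ of order $v^\kappa$.

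Nearby OVs move by at most $m$ during the step. Hence no collision occurs, and the endpoint is $(r+3m)$-free at step $n+1$. This completes the induction. Lemma 5 gives the bounds on $p(t)$.

Up to time $T\ge1$, there are at most $C(vT)^3$ possible pairs of first step and center. By Lemma 7, some epoch is irregular with probability at most $C(vT)^3e^{-cM}$. Taking $T=e^{c'v^\kappa}$ with a small $c'$ proves the theorem. ∎

## 5. Limits of Every Planner

We return to the original units. All the upper bounds use one counting argument. Suppose that the intervals $(t_i,t_i']$ are disjoint, and that events $D_i$ satisfy

$$\mathbb P(t_i<T_{\rm col}\le t_i')\ge q\,\mathbb P(D_i\cap\{T_{\rm col}>t_i\}).$$

Summing over $i$ gives

$$\mathbb E\,\#\{i:D_i\text{ occurs and }t_i<T_{\rm col}\}\le1/q.\tag{8}$$

It remains to find dangerous situations $D_i$ that no trajectory avoids for long.

Fix $\bar r$ and $\zeta_0$ with $\bar r\sqrt{\zeta_0}>r_c$. Suppose a fixed rule, applied to $(\xi(n+t)-\xi(n))_{t\le1}$, declares an OV *eligible* during $[n,n+1]$ with probability at least $\zeta_0$.

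A point $y$ is *encircled* at an integer time if a closed polygon winds around $y$, has edges of length at most $2\bar r$, and has its vertices at eligible OVs in $B(y,K)$. A continuous curve is *evasive* on an interval $[t,t']$ with integer endpoints if it stays farther than $\bar r$ from all eligible OVs and is not encircled at times $t,\dots,t'-1$.

**Lemma 8.** *There are $K$ and $T_0$, depending only on $\bar r$, $\zeta_0$ and $\mathcal S$, such that for $T\ge T_0$ both statements below hold with probability at least $1-2/T$.*

*(a) No curve starting in $B(0,T^2)$ at an integer time $t\in[0,T]$ is evasive on $[t,t+\lfloor\sqrt T\rfloor]$.*

*(b) Every curve from the origin that stays farther than $\bar r$ from the eligible OVs during $[0,T]$ remains in $B(0,T^2)$.*

The proof is in Appendix A.7. It is a multiscale argument in the spirit of Stauffer (2015), with Lemma 3 replacing the Brownian mixing estimate.

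**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $r>r_c$, every continuous adapted trajectory from the origin satisfies $\mathbb P(T_{\rm col}>T)\le C/\sqrt T$. In particular, $\sup_vT^*_\gamma(v)<\infty$ for every $\gamma\in(0,1)$.*

*(ii) If $0<r<r_c$ and $0<1-\gamma<\theta(r)$, then for all large $v$,*

$$c\,v^{\min\{2H,1\}}\le\log T^*_\gamma(v)\le C\,v^{\min\{2H,1\}}.$$

*The constants depend only on $r$, $\gamma$ and $\mathcal S$.*

*Proof.* The lower bound in (ii) follows from Theorem 1. Step 1 proves (i). Steps 2 and 3 prove the upper bounds $Cv^{2H}$ and $Cv$, each for every $H$.

**Step 1: a contracting ring.** Choose $\bar r\in(r_c,r)$, and $\zeta_0<1$ with $\bar r\sqrt{\zeta_0}>r_c$. Let eligible mean steerable at time $n$, with $\varepsilon=\min\{r-\bar r,r/2\}$.

Suppose that $T_{\rm col}>n$ and that $y=p(n)$ is encircled. Take an encircling polygon with the fewest vertices. A chord of length at most $2\bar r$ would miss $y$ and split the polygon into two smaller ones, one of which winds around $y$. So there is no such chord, and the number of vertices is bounded in terms of $K/\bar r$.

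By Lemma 2, with conditional probability at least a constant $q>0$, every vertex stays within $\varepsilon$ of

$$O_j(n)+\phi(u)\big(y-O_j(n)\big),\qquad0\le u\le1 .$$

The edges then have length at most $2r$ throughout. The EV cannot touch them without a collision, so its winding number stays nonzero. At time $n+1$, all vertices are in $B(y,\varepsilon)$, and hence so is the EV. This is a collision, since $2\varepsilon\le r$.

On the event of Lemma 8, an EV that survives until $T$ is encircled at no fewer than $\sqrt T/2$ integer times. By (8) and Markov's inequality,

$$\mathbb P(T_{\rm col}>T)\le\frac2T+\frac2{q\sqrt T}.$$

**Step 2: one sudden OV.** Take $\bar r=2r_c$, $\zeta_0=\frac12$ and $\Delta=1/\lceil2v/r\rceil$. Call an OV eligible during $[n,n+1]$ if both of the following hold:

- it stays within $K_1$ of its position at time $n$;
- at every time in $\Delta\mathbb Z\cap[n,n+1)$, its predicted displacement at lookahead $\Delta$ has norm at most $1$.

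These predicted displacements have variance at most $C\Delta^\kappa$. So an OV is eligible with probability at least $\frac12$ when $K_1$ and $v$ are large.

Let $T\ge v$, so that the EV stays in $B(0,T^2)$. On the event of Lemma 8, it comes within $K+\bar r$ of an eligible OV in every window of length $\lfloor\sqrt T\rfloor$. Each window therefore contains a time $t\in\Delta\mathbb Z$ at which the predicted position of some OV for time $t+\Delta$ is within a constant $K_2$ of $p(t)$.

This last condition is $\mathcal F_t$-measurable. Given it, the OV lands in $B(p(t),r/2)$ with probability at least

$$c\exp\Big(-\frac{(K_2+r)^2}{2\sigma(\Delta)^2}\Big)\ge e^{-Cv^{2H}}.$$

The EV cannot leave that disc in time $\Delta$. By (8),

$$\mathbb P(T_{\rm col}>T)\le2/T+2e^{Cv^{2H}}/\sqrt T .$$

**Step 3: nested fences.** Put $u=r/4$, and choose $N$ so that $R=2^Nu\in[8v,16v)$. Use Lemma 2 with $\varepsilon=r/4$ and $\zeta_0=\frac12$.

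*Assigning OVs to posts.* For $z\in\mathbb Z^2$ and a time $t$, let $Q_0$ be the square of side $R$ centered at $z$. Its dyadic subsquares of level $k<N$ have side $R_k=2^{-k}R$. The *frame* of such a square consists of six segments: its sides and its two midlines. Place *posts* along each segment at spacing $u$.

Independently give each OV at most one label $(k,l)$, with $0\le k<N$ and $1\le l\le6$. Label $(k,l)$ has probability $c2^{-k/8}$. From each post on segment $l$ of a level-$k$ frame, draw a perpendicular half-strip of width $u$ centered on the post. Assign to the post the first OV in this half-strip at time $t+k$ that has label $(k,l)$ and is steerable then. Only OVs that were in $B(z,4R)$ at time $t$ may be used.

Call $(z,t)$ *supplied* if every post receives an OV and, for every level-$k$ frame, the squared distances along its half-strips sum to at most

$$C_12^{k/4}\big(R_k+\sqrt R\big).\tag{9}$$

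Being unsupplied is a decreasing event. We claim that for a large constant $C_1$,

$$\mathbb P_{1/2}\big((z,t)\text{ is unsupplied}\big)\le e^{-cv^{1/4}}.\tag{10}$$

Without the restriction to $B(z,4R)$, the distances for one segment are independent exponentials with mean at most $C2^{k/8}$. A vector of $n$ independent standard exponentials has Euclidean norm above $\sqrt{2n}+s$ with probability at most $Ce^{-cs}$. This is concentration under a Poincaré inequality (Ledoux, 2001). Take $s=R^{1/4}$ and sum over the $O(R^2)$ frames.

When (9) holds, the chosen OVs lie in $B(z,3R)$. By Lemma 1(b), the probability that any OV reaches this disc from outside $B(z,4R)$ within time $N$ is at most $e^{-cR}$. This proves (10).

*Closing the fences.* Let $z(t)$ be an integer point nearest to $p(t)$, and suppose that $(z(t),t)$ is supplied. The EV stays in $Q_0$ until time $t+1$. Let $Q_{k+1}$ be a quarter of $Q_k$ that contains the EV at time $t+k+1$, or any quarter if there is none.

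Stage $k$ *succeeds* if, from time $t+k$, the OVs assigned to the frame of $Q_k$ move to their posts as in Lemma 2. Their discs then cover the frame during $[t+k+1,t+k+2]$.

If all stages succeed, induction shows that an EV which has not collided stays in $Q_k$ during $[t+k,t+k+1]$. At time $t+N$, it is in a square of side $u$ with an OV within $\varepsilon$ of each corner. Hence it has collided.

To bound the probability of success, let $\mathcal G_k$ be generated by:

- all labels and the planner's seed;
- the whole paths of the unlabeled OVs and of those with level below $k$;
- for each $k'\ge k$, the paths of the level-$k'$ OVs up to time $t+k'$.

Then $\mathcal G_k\supseteq\mathcal F_{t+k}$, so $\mathcal G_k$ determines $Q_k$. It also determines whether $(z(t),t)$ is supplied and whether the earlier stages succeed. The prediction errors of the level-$k$ OVs from time $t+k$ are independent of $\mathcal G_k$.

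By Lemma 2 and (9), all stages succeed with conditional probability at least

$$\exp\Big(-C\sum_{k<N}2^{k/4}(R_k+\sqrt R)\Big)\ge e^{-Cv}.$$

*Frequency of supplied times.* Consider the multiples of $G=\lceil v^5\rceil$, in blocks of $n=\lceil v^2\rceil$. Within a block before time $T$, the sequence $z(t)$ has at most $C(vT)^2(CvG)^{2n}$ possible values.

Lemma 3 applies to each fixed sequence, since $CnR^2/(G-N)\le\frac12$ for large $v$. By (10), the probability that some block contains no supplied time is at most

$$CT(vT)^2\big(Cv^{12}e^{-cv^{1/4}}\big)^n\le CT^3e^{-v^2}.$$

Now (8) gives

$$\mathbb P(T_{\rm col}>T)\le CT^3e^{-v^2}+Cv^7e^{Cv}/T .$$

For $T=e^{C'v}$ with a large constant $C'$, this tends to zero. ∎

## 6. Case Study

The table evaluates Theorem 2(ii) for four OV models. The second is the isotropic, continuous-time version of the model simulated by Sung et al. (2026), viewed from a frame moving at the nominal traffic velocity.

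| OV model | $\mathcal S(\omega)$ | $H$ | $\log T^*_\gamma(v)$ |
|---|---|---|---|
| Rough motion | $(1+\omega^2)^{1/4}$ | $1/4$ | $\Theta(\sqrt v)$ |
| White-noise velocity | $1$ | $1/2$ | $\Theta(v)$ |
| First-order velocity filter | $(1+\omega^2)^{-1}$ | $3/2$ | $\Theta(v)$ |
| Second-order velocity filter | $(1+\omega^2)^{-2}$ | $5/2$ | $\Theta(v)$ |

All four models have the same critical density. For $H<1/2$, one OV making an unpredicted move already accounts for the optimal exponent. For $H>1/2$, the exponent is instead attained by a fence of order $v$ OVs, each making an ordinary move. This is why smaller short-term prediction errors stop improving its order.

## 7. Conclusion

For planar Poisson crowds with ideal Gaussian predictions, we have located the critical density for causal planning and found the order of the logarithm of the optimal horizon below it. Planners that certify a single trajectory reach only $O(\log v)$, while the interface MPC reaches $\exp(cv^{\min\{2H,1\}})$.

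The results are asymptotic, and the constants are not optimized. The OVs do not react to the EV or to each other, and the planner uses exact observations over distances of order $v^\kappa$. The critical case $r=r_c$, limited sensing and interacting OVs remain open.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

We work with one coordinate. The Gaussian tools used here can be found in Lifshits (2012).

*Lemma 1(a).* Given coefficients $a_k$, let $P(x)=\sum_ka_ke^{ikx}$. The corresponding combination of increments has variance

$$\frac h{2\pi}\int|P(x)|^2\frac{4\sin^2(x/2)}{x^2}\,\mathcal S(x/h)\,dx\le Ch^\kappa\int\frac{|P(x)|^2}{(1+|x|)^{1+\kappa}}\,dx\le Ch^\kappa\sum_ka_k^2 .$$

The last inequality uses periodicity and Parseval's identity.

*Lemma 1(b).* Part (a) gives $\operatorname{Var}\xi(t)\le C\max\{t,t^\kappa\}$. Dudley's entropy bound and the Borell–TIS inequality give the claim. The upper bound in (c) also follows from this variance bound.

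*Lemma 1(c).* Let $g$ be the Gamma density of shape $H+\frac12$, and put $k(t)=g(t)+\int_0^tg$, with $k=0$ on negative times. Its Laplace transform is $s^{-1}(1+s)^{1/2-H}$. For a two-sided Brownian motion $W$, the process

$$\xi^0(t)=\int\big(k(t-u)-k(-u)\big)\,dW_u$$

has velocity spectrum $(1+\omega^2)^{1/2-H}$. By Assumption 2, linear functionals of $\xi$ and $\xi^0$ have comparable variances.

Let $\Lambda$ be a finite linear combination of future values. The variance of $\Lambda(Z)$ is the infimum of the variances obtained by subtracting linear functionals of the past from $\Lambda(\xi)$. The past of $\xi^0$ is independent of the increments of $W$ on $[0,\infty)$. Hence

$$\operatorname{Var}\Lambda(Z)\ge c\operatorname{Var}\Lambda\Big(\int_0^{\cdot}k(\cdot-u)\,dW_u\Big).\tag{11}$$

In particular, $\sigma(t)^2\ge c\int_0^tk^2$. Since $k(t)$ has order $t^{H-1/2}$ near zero and tends to $1$ at infinity, (c) follows.

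*Lemma 2.* Let $\psi$ be smooth on $[0,2]$ and zero near $0$. Extend it so that $\psi'$ has compact support. Then $\psi=k*f$, where $f$ has Laplace transform $(1+s)^{H-1/2}\widehat{\psi'}(s)$. By the Paley–Wiener theorem, $f\in L^2(0,\infty)$.

By (11) and Cauchy–Schwarz, $\Lambda(\psi)^2\le C\|f\|_2^2\operatorname{Var}\Lambda(Z)$ for all $\Lambda$. So $\psi$ belongs to the Cameron–Martin space $\mathcal C$ of $Z$ on $[0,2]$. Such functions are dense among the continuous functions that vanish at $0$.

Call an OV steerable if its predicted displacement $\mu$ is uniformly within $\varepsilon/2$ of some $\psi$ with $\|\psi\|_{\mathcal C}\le K_0$. By density, this has probability at least $\zeta_0$ for large $K_0$. The Cameron–Martin formula and symmetry give

$$\mathbb P\big(\|Z-(\phi y-\psi)\|_\infty\le\varepsilon/2\big)\ge e^{-\|\phi y-\psi\|_{\mathcal C}^2/2}\,\mathbb P\big(\|Z\|_\infty\le\varepsilon/2\big).$$

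The last probability is a positive constant. ∎

### A.2 Proof of Proposition 1

For each integer $t\in[T/2,T]$, the predicted positions $\mathbb E[O_j(t)\mid\mathcal F_0]$ form a Poisson process of intensity one. Cover $B(0,vT)$ by $O(v^2T)$ squares of side $\sqrt T$. With the stated probability, every square contains at least $T/2$ predicted positions for every such $t$.

Condition on $\mathcal F_0$ and fix a trajectory. Let $N_j$ count the times $t$ above at which OV $j$ is within $r$ of it. By Lemma 1(c), an OV predicted in the square containing $p(t)$ hits at time $t$ with probability at least $c/T$. Therefore $\sum_j\mathbb EN_j\ge cT$.

Given the history up to a first hit, a further hit $k$ time units later has probability at most $C/k$. Thus $\mathbb EN_j\le C\log T\cdot\mathbb P(N_j>0)$. The OVs are conditionally independent, so no hit occurs with probability at most

$$\exp\Big(-\sum_j\mathbb P(N_j>0)\Big)\le\exp(-cT/\log T).\qquad∎$$

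### A.3 Proof of Lemma 4

*Brownian input.* Let $W$ be a standard planar Brownian motion, and let $V(x)=-72\log(1-|x|^2)$. Solve $\dot X=\nabla V(W-X)$ with $X(0)=0$. Direct calculation gives

$$|\nabla V|\le144e^{V/72},\qquad\operatorname{tr}\nabla^2V=\frac{288}{(1-|x|^2)^2}\le\tfrac12|\nabla V|^2+C .$$

For $t\le1$, Itô's formula yields

$$V(W_t-X_t)+\tfrac14\int_0^t|\dot X|^2\le C+\int_0^t\dot X\cdot dW-\tfrac12\int_0^t|\dot X|^2 .$$

Let $\Xi$ be the supremum of the left side. Localization and the exponential supermartingale inequality give $\mathbb P(\Xi>s)\le Ce^{-s}$. Hence the solution exists on $[0,1]$, and

$$|W-X|<1,\qquad\int_0^1|\dot X|^2\le4\Xi,\qquad\sup|\dot X|^2\le Ce^{\Xi/36}.$$

*General input.* Put $t_1=1/(2\sqrt{\beta_0})$. By Lemma 1(a), for small $c_0$ the $2M$ increments of $\xi/m$ have covariance $\preceq(t_1/M)I$. Draw an independent centered Gaussian vector with the complementary covariance. Adding it to the increments, or subtracting it, gives two random walks with i.i.d. Gaussian steps of variance $t_1/M$.

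Interpolate both walks by Brownian bridges and extend them to time $1$. This gives two standard Brownian motions $W^\pm$, known up to time $nt_1/M$ at step $n$. Their average at that time is $\xi(nh)/m$.

Filter both as above, and let $\bar X=(X^++X^-)/2$. With the 1-Lipschitz map $\Psi(x)=x(1-1/|x|)_+$, set

$$\tilde O(n)=O(0)+m\Psi\big(\bar X(nt_1/M)\big),\qquad\beta=1+\sup_{[0,1]}|\dot{\bar X}|^2,\qquad Y=\int_0^1|\dot{\bar X}|^2 .$$

The bounds (3) follow from $|\Psi(x)-x|\le1$ and Cauchy–Schwarz. If $\beta\le\beta_0$, then $|\bar X|\le1$ on $[0,2t_1]$, so the output is constant. Finally,

$$\beta^9e^{Y/8}\le C\exp\big(\tfrac34\max\{\Xi^+,\Xi^-\}\big),$$

and the right side has bounded mean. ∎

### A.4 Proof of Lemma 5

*Comparison with earlier choices.* Since $A_l\in\mathcal A_{l+1}$, (5) gives $J_{l+1}(A_{l+1})\le J_l(A_l)+\frac1{100}$. Combining this with the optimality of $A_i$ gives

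$$J_n(A_n)\le J_n(A)+\frac{n-i}{50}\qquad\text{for all }i\le n\text{ and }A\in\mathcal A_i.\tag{12}$$

This also holds for $i<0$, because $A_0=\emptyset$ minimizes $J_0$ over all plans.

*Safety.* Number all edges of $\Gamma=\Gamma(A_n)$ as $e_l$, and put $x=x_{n+1}$. Let $e_i$ and $e_k$ be the first and last edges of $\Gamma$ on the boundary of $x$, so that $i\le n+1\le k$.

A path through a vertex of $x$ must use an edge of $x$. Hence $\Gamma$ meets $x$ neither before $e_i$ nor after $e_k$. Replace $e_i,\dots,e_k$ by the counterclockwise arc of the boundary of $x$ with the same endpoints. The arc has at most five edges, and the result is a simple path $\Gamma'$.

Let $\mathcal L$ and $\mathcal L'$ be the sets of cells to the left of $\Gamma$ and $\Gamma'$. The set $\mathcal L$ is connected, contains $\mathbb H$ and excludes $x$. No edge of $\Gamma'$ separates two cells of $\mathcal L$. Hence $\mathcal L'\supseteq\mathcal L\cup\{x\}$.

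The boundary of the finite set $\mathcal L'\setminus\mathcal L$ consists of the edges that lie in exactly one of the two paths. These are $e_i,\dots,e_k$ and the new arc. Indeed, an old edge of $x$ has both of its cells in $\mathcal L'$, so it is not on the arc.

Put $A'=A_n\cup(\mathcal L'\setminus\mathcal L)$. Then $A'\in\mathcal A_{i-1}$. The edges $e_i,\dots,e_k$ leave the interface, and only edges of the arc can enter it. By (12),

$$w_n(x)\le5-\frac{k-i+1}2+\frac{n-i+1}{50}\le5 .$$

*Progress.* We first show that the edges of $\Gamma$ whose left cells lie in a given component of $A_n$ are consecutive. The left cells of successive edges are equal or adjacent, so any gap would contain an edge whose left cell is in $\mathbb H$. Close the gap by a curve through the component. The resulting Jordan curve separates that cell from infinity without crossing $\mathbb H$. This is impossible, since $\mathbb H$ is connected and unbounded.

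Fix $0\le i\le n$. Let $Q$ be the union of the components of $A_n$ that border $e_i,\dots,e_n$, and put $a=a(Q)$. By the previous paragraph, $A_n\setminus Q\in\mathcal A_{i-a}$. By (12),

$$\frac a2\le\frac M{100}+\frac{n-i+a}{50},\qquad\text{so}\qquad a\le\frac{M+n-i}{20}.$$

Taking $i=n$ shows that $e_n$ is within $M/20$ edges of $\partial\mathbb H$.

Now take $i=0$. Each edge on $\partial\mathbb H$ advances horizontally by $\frac12$. There are at most $a$ other edges, and each advances by at least $-\frac12$. The total advance is at least $n/2-a\ge0.45n-M/20$. ∎

### A.5 Constructing Spreadings

The following lemma uses the moat-growing argument of Goemans and Williamson (1995).

**Lemma 9.** *Let $\eta>0$, and let $\rho\ge0$ satisfy $\rho(S)\le\eta(|S|-1)$ for every connected $S\subseteq\mathcal B$ containing $z$. Then $\rho$ has a spreading of size at most $9\eta M$ with $F^z=0$.*

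*Proof.* Work in the adjacency graph of $\mathcal B$. Give each cell $x$ a balance $\rho(x)$, and start from singleton clusters. A cluster not containing $z$ is *active* if its balance is positive, and *spent* otherwise.

Each active cluster $S$ raises a variable $y_S$ at unit rate, paid for by its members. The load on an edge is the sum of $y_S$ over the sets containing exactly one of its endpoints. When an edge between two clusters reaches load $3\eta$, add it to a forest and merge the clusters. Stop when no cluster is active.

Take the forest component containing $z$. Repeatedly delete from it any cluster that was ever spent and has exactly one remaining tree edge leaving it. Call the resulting tree $\mathcal T$.

At any moment of the growth, contracting the current clusters in $\mathcal T$ gives a tree with no spent leaf. Its active vertices therefore have average degree at most two. Integrating over time gives

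$$3\eta(|\mathcal T|-1)\le2\sum_{S\cap\mathcal T\ne\emptyset}y_S\le2\rho(\mathcal T)\le2\eta(|\mathcal T|-1).$$

The middle inequality holds because a deleted cell paid only for subsets of its spent cluster, and these miss $\mathcal T$. Hence $\mathcal T=\{z\}$, and every other cell has spent its whole balance. Also $\rho(z)=0$ by hypothesis.

Let $F^x(y)$ be the amount that $y$ paid for clusters containing $x$. Then $F^x(x)=\rho(x)$ and $F^z=0$. For adjacent $x,x'$, the load bound gives $\|F^x-F^{x'}\|_1\le3\eta$. Every cell is within distance $3M$ of $z$, so the size is at most $9\eta M$. ∎

### A.6 Proof of Lemma 7

Let $\eta=\delta/300$. For each inequality in (7), we remove an exceptional set and apply Lemma 9 to the rest. The counting is of the kind used for greedy lattice animals (Cox et al., 1993).

*Initial danger.* Call a cell *bad* if it is not $r'$-clear at step $n_0$, and let $N(S)$ count the bad cells in $S$. Then $d_{n_0}\le14\cdot\mathbf 1_{\rm bad}$. By (P1), the probability $q$ that a cell is bad tends to zero as $L\to\infty$. The cells split into $81$ classes within which badness is independent.

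There are at most $C^n$ connected sets of size $n$ containing $z$. The probability that one of them has $N(S)\ge\max\{1,\eta(n-1)\}$ is therefore at most $\varepsilon^n$, where $\varepsilon=2Cq^{\eta/162}$. Choose $L$ so that $\varepsilon\le\min\{\alpha/4,1/2\}$.

Let $S_0$ maximize $N(S)-\eta(|S|-1)$ over the connected sets $S\subseteq\mathcal B$ containing $z$. The maximum is nonnegative, so $\mathbb P(N(S_0)\ge n)\le2\varepsilon^n$ for $n\ge1$.

Comparing $S_0$ with $S_0\cup S$ gives $N(S\setminus S_0)\le\eta(|S|-1)$ for every such $S$. By Lemma 9,

$$\|d_{n_0}\|_*\le14\big(9\eta M+N(S_0)\big).$$

This is at most $\delta M$ except with probability $Ce^{-cM}$. With probability at least $1-\alpha/2$ we have $N(S_0)=0$, and then the spreading also has $F^z=0$.

*Exceptional OVs.* Only OVs with $\beta_j>\beta_0$ have moving filter outputs, so we consider only these. For a finite set $J$ of them, let $\operatorname{tour}(J)$ be the length of a shortest closed tour through $z$ and their initial positions. This length is monotone and subadditive in $J$.

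Fix a small $\eta'\le1/20$. Put an OV in class $k\ge0$ if $2^k\le\beta^2<2^{k+1}$, and set $s_k=\eta'4^{-k-1}$. Let $X_k$ maximize $|J|-s_k\operatorname{tour}(J)$ over finite subsets of class $k$, and let $X=\bigcup_kX_k$.

By the Mecke formula, summing over sequences of $n$ distinct OVs of class $k$ gives

$$\mathbb E\sum_{j_1,\dots,j_n}\ \prod_{i=1}^n\exp\Big(\frac{Y_{j_i}}8+1-s_k|O_{j_i}-O_{j_{i-1}}|\Big)=q_k^n,$$

where $O_{j_0}=z$ and

$$q_k=2\pi eL^2s_k^{-2}\,\mathbb E\big[e^{Y/8};\ \beta>\beta_0,\ \text{class }k\big].$$

Lemma 4 gives

$$\sum_kq_k\le C\,\mathbb E[\beta^8e^{Y/8};\beta>\beta_0]\le C/\beta_0 .$$

Choose $\beta_0$ so that this is at most $\frac12$. Then only finitely many sets in each class have nonnegative objective, so $X_k$ exists.

Listing $X_k$ in tour order shows that $\mathbb E\exp(\sum_{X_k}Y_j/8)\le(1-q_k)^{-1}$. The classes are independent, so

$$\mathbb E\exp\Big(\tfrac18\sum_{j\in X}Y_j\Big)\le2.\tag{13}$$

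*The other OVs.* Let $J$ be finite and disjoint from $X$. By the maximality of $X_k$, it has at most $s_k\operatorname{tour}(J)$ members of class $k$. Summing over classes gives

$$\sum_{j\in J}\beta_j^2\le\eta'\operatorname{tour}(J).\tag{14}$$

By (3), OV $j$ affects the danger only in the disc $D_j$ of radius $5\sqrt{\beta_j}$ around its initial position. Put $\rho=\sum_{j\notin X}\beta_j\mathbf 1_{D_j}$.

Let $S\ni z$ be connected, and let $J$ be any finite set of OVs outside $X$ whose discs contain a cell of $S$. Touring a spanning tree of $S$, with detours, gives

$$\operatorname{tour}(J)\le2(|S|-1)+10\sum_{j\in J}\sqrt{\beta_j}.$$

With (14), this yields $\sum_J\beta_j^2\le4\eta'(|S|-1)$. Each $D_j$ contains at most $C\beta_j$ cells, so $\rho(S)\le\eta(|S|-1)$ when $\eta'$ is small. Lemma 9 gives $\|\rho\|_*\le9\eta M$.

*Summation.* By (3) and the Lipschitz property of the danger, the OVs outside $X$ contribute at most $\rho/M^2$ to $g_n^2$. An OV in $X$ contributes at most $|\Delta\tilde O_j(n)|^2/m^2$ to each of a bounded number of cells. We bound the latter part in $\ell_1$ and obtain

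$$\sum_n\|g_n^2\|_*\le18\eta+\frac CM\sum_{j\in X}Y_j .$$

By (13), this is at most $\delta$ except with probability $2e^{-cM}$. This proves the second inequality in (7).

Finally, by Lemma 1(b), the expected number of OVs that violate the displacement condition is at most $CM^3e^{-cm^2/h^\kappa}\le Ce^{-cM}$. ∎

### A.7 Proof of Lemma 8

*Confinement.* Choose $s<\bar r$, $\zeta_*<1$ and $\varepsilon>0$ with $s\sqrt{\zeta_*(\zeta_0-\varepsilon)}>r_c$. Divide each unit time interval into a fixed number of pieces, so short that an OV moves by more than $\bar r-s$ during a piece with probability at most $\varepsilon$.

For $\zeta\in[\zeta_*,1]$, consider the eligible OVs that move by at most $\bar r-s$ during a given piece. At its start they form a Poisson process that is supercritical at radius $s$. Any circuit covered by their $s$-discs stays covered by their $\bar r$-discs throughout the piece.

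By (P2) and Lemma 1(b), the following hold for large $\ell$, except with $\mathbb P_\zeta$-probability $C\ell^5e^{-c\sqrt\ell}$.

1. In every piece of $[0,\ell]$, every integer point of $B(0,\ell^2)$ is surrounded by such a circuit at distance between $\sqrt\ell$ and $2\sqrt\ell$.
2. No OV starting outside $B(0,\ell^2)$ enters $B(0,\ell^2/2)$ during $[0,\ell]$.

A curve from $B(0,1)$ that avoids the eligible $\bar r$-discs then moves by at most $3\sqrt\ell$ per piece. It stays in $B(0,C\ell^{3/2})\subseteq B(0,\ell^2/4)$. By item 2, it suffices for this that the curve avoid the eligible OVs starting in $B(0,\ell^2)$. Taking $\ell=T$ proves (b) with probability at least $1-1/T$.

*Recursion.* Let $\ell_0$ be a large integer, and put $\ell_{k+1}=\ell_k^6$ and $K=3\ell_0$. Let $E_k$ be the event that some curve starting in $B(0,1)$ is evasive on $[0,\ell_k]$, when only the OVs starting in $B(0,\ell_k^2)$ are counted. This event is decreasing. Define

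$$\zeta^{(k)}=\prod_{i\ge k}\big(1-C_2\ell_i^{-2}\big),\qquad q_k=\mathbb P_{\zeta^{(k)}}(E_k),$$

where $C_2$ is a sufficiently large constant. For large $\ell_0$, every $\zeta^{(k)}$ is at least $\zeta_*$. We show by induction that

$$q_k\le\ell_k^{-84}.\tag{15}$$

By (P2), except with probability $Ce^{-c\ell_0}$, the eligible discs at time $0$ cover a circuit between radii $\ell_0$ and $2\ell_0$. The centers of successive discs along it form a polygon that encircles all of $B(0,1)$. This gives (15) for $k=0$.

Now put $\ell=\ell_{k+1}$, and suppose that $E_{k+1}$ and items 1 and 2 hold. The curve stays in $B(0,\ell^2/4)$ and is evasive for the whole crowd. At the nine times $i\lfloor\ell/9\rfloor$, $0\le i\le8$, translates of $E_k$ occur at integer points near the curve. Each point has at most $\ell^4$ possible values.

Apply Lemma 3 with area $\pi\ell_k^4$ and gap $\ell/10$. The loss of intensity is at most $C_2\ell_k^{-2}$. Therefore

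$$q_{k+1}\le(\ell^4q_k)^9+C\ell^5e^{-c\sqrt\ell}\le\ell^{-90}+C\ell^5e^{-c\sqrt\ell}\le\ell^{-84},$$

which proves (15).

*Conclusion.* Choose $k$ with $\ell_k\le\sqrt T<\ell_k^6$. A curve violating (a) produces one of at most $CT^5$ translates of $E_k$. Each has probability at most $q_k\le T^{-7}$. Hence (a) fails with probability at most $1/T$ for large $T$. ∎
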